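# From Mixtures to Midpoints: A Short Proof of Local Regret under Dynamic Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. (2026) bound the regret of a proposer who learns acceptance probabilities in a matching market through a misspecified logistic model. Their analysis imports the self-normalized inequality for vector martingales, which is usually proved by Gaussian mixing. We give a self-contained proof of their theorem, with the same policy, assumptions, and constants. A binary response always lies at distance exactly $1/2$ from the midpoint of its range. Expanding a square at that midpoint reduces the vector problem to a single scalar supermartingale. One sum of leverage scores then controls both estimation error and regret. The only probabilistic tools are Hoeffding's lemma and Ville's inequality, and the argument gives slightly sharper bounds.

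## 1 Introduction

In a decentralized matching market, an agent finds out whether a candidate will accept only by proposing. Fan et al. (2026) model this as a logistic contextual bandit. Receivers have private and changing alternatives, so the logistic model is only an approximation. Their main theorem, labeled R3, bounds the proposer's regret in terms of the approximation error. Their result R2 is the case of zero error.

The hard step is to control the accumulated response noise in all directions and at all times. Fan et al. cite the inequality of Abbasi-Yadkori et al. (2011), whose proof integrates a $d$-parameter family of supermartingales against a Gaussian density. More elementary recursions are known, but they lose constants or logarithms (Dani et al., 2008; Zhou et al., 2021). Such losses matter here because the confidence radius is part of the policy. A proof that needs a larger radius analyzes a different algorithm.

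We show that a recursion loses nothing when it is centered at the right point. This has three consequences:

- **Concentration without mixing.** Subtracting two squares gives the noise bound with the required constant.
- **One quantity for confidence and regret.** The noise bound is stated in terms of the leverage sum that also bounds the exploration widths, so one determinant calculation serves both.
- **The full theorem.** We recover R2 and R3 with their constants, without using any lemma of Fan et al. or any vector concentration theorem.

The recursion is an instance of the Vovk–Azoury–Warmuth argument from online regression. Appendix A credits this and the other ideas we use. Appendix B contains the formal statement and the complete proof.

## 2 Local Acceptance Learning

### 2.1 Whom Should I Ask? The Optimistic Proposal Rule

At attempt $n$, each eligible candidate $j$ has a context $x_{j,n}\in\mathbb R^d$ and offers a known utility gain $\Delta U_n(j)$. The proposer fits a norm-constrained logistic regression to its past responses. It approaches the candidate with the largest product of gain and optimistic acceptance probability. Its regret $\mathcal R_N$ is the total expected one-step gain lost to an oracle that knows the true probabilities.

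**Theorem (Informal) 1 (Fan et al., 2026).** *Suppose that at attempt $n$ every acceptance probability is within $\eta_n$ of a fixed logistic model. With probability at least $1-\delta$, the calibrated rule satisfies*

$$
\mathcal R_N\le\widetilde{\mathcal O}\left(d\sqrt N+\sqrt{dN\sum_{n\le N}\eta_n^2}+\sum_{n\le N}\eta_n\right).
$$

Theorem B.1 gives the explicit form.

### 2.2 Where Should the Square Be Centered? The Midpoint

Let $X_n$ be the chosen context, $Y_n\in\{0,1\}$ the response, and $p_n$ its conditional mean. The accumulated noise evolves by

$$
M_{n+1}=M_n+(Y_n-p_n)X_n .
$$

It is natural to expand a squared norm of $M_{n+1}$ around its conditional mean $M_n$. This leaves the random coefficient $(Y_n-p_n)^2$. Bounding it by $1$ loses a factor of four, and replacing it by its mean takes a second concentration argument.

We expand instead around $M_n+(\tfrac12-p_n)X_n$, the midpoint of the two possible values of $M_{n+1}$. This point is also determined before the response arrives. The coefficient becomes

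$$
(Y_n-\tfrac12)^2=\tfrac14 ,
$$

which is deterministic and is the constant that the policy's radius requires. The midpoint depends on the unknown $p_n$, but it appears only in the analysis.

## 3 Comparison of Proofs

Table 1 compares our argument with the shortest earlier route we know. That route is the proof of Fan et al. together with the mixture proof of the inequality they cite. Both arguments use Hoeffding's lemma, Ville's inequality, first-order optimality, and optimism.

**Table 1.** The remaining ingredients of the two proofs.

| Step | Earlier route | This proof |
|---|---|---|
| Noise | Supermartingales indexed by $\mathbb R^d$, a mixing measure, exchange of integrals, and a Gaussian integral | A difference of two squares and one scalar supermartingale |
| Estimation | A mean-value matrix, a spectral bound for misspecification, and a separate regularization bound | One chain of inequalities ending in Cauchy–Schwarz |
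| Log-determinant | Derived twice, from the Gaussian integral and from rank-one updates | Derived once, from rank-one updates |

## 4 Discussion

The regret theorem needs no multivariate probability. Because feedback is binary, a pathwise inequality handles all directions at once, and only a scalar sum remains to be controlled. The optimism argument at the end is the standard one. Appendix C describes the scope of the method.

## AI use statement

This paper was written by an AI model. The proofs have not been checked by a proof assistant.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.
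- F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.
- V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- V. de la Peña, M. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.
- W. Fan, X. Nie, Z. Shi, X. Meng, S. Zeng, P. Gao, Y. Hu, and Z. Dai. From preference to reciprocity: decentralized matching with empirically grounded LLM-agent based modeling. arXiv:2609.34679, 2026.
- S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: the generalized linear case. *NeurIPS*, 2010.
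- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- A. Jacobsen and A. Cutkosky. Online linear regression in dynamic environments via discounting. *ICML*, 2024.
- D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.
- D. Martinez-Taboada, T. Gonzalez, and A. Ramdas. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606, 2025.
- C.-F. Pai and Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.
- A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.
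- A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
- D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.
- I. Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.

## Appendix A: Related Work

### A.1 Logistic Bandits and Misspecification

The theorem and the policy are due to Fan et al. (2026). We keep their use of first-order optimality for the constrained estimator. Optimism with a lower bound on the slope of the link goes back to Filippi et al. (2010), and inequality (5) below is the classical elliptical potential calculation. Our Cauchy–Schwarz step for the misspecification term is the dual form of the projection bound of Zanette et al. (2020), with the regularizer included.

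### A.2 Self-Normalized Concentration

The mixture proof is due to de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011). Ziemann (2024) recovers the same bound from the PAC-Bayes inequality and the divergence between two Gaussians. Dani et al. (2008) and Zhou et al. (2021) combine one-step recursions with Freedman's inequality and obtain larger radii. Martinez-Taboada et al. (2025) use leverage sums in Bernstein- and Bennett-type bounds. Janz (2026) constructs a Bennett supermartingale normalized by the predictable covariance.

### A.3 Concentration from Online Regression

This line of work is the closest to ours. Inequality (6) below is the one-step bound for the forecaster of Vovk (2001) and Azoury and Warmuth (2001), in the version that receives a hint for the next label (Jacobsen and Cutkosky, 2024; Pai and Zheng, 2026). Abbasi-Yadkori et al. (2012) and Rakhlin and Sridharan (2017) turn pathwise regret bounds into tail bounds. Chen et al. (2026) connect this particular forecaster with self-normalized martingales. Clerico et al. (2025) point out that a forecaster used only for analysis may know the true model.

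What we add is the choice of hint $\frac12-p_n$ for the label $Y_n-p_n$, which gives the required constant for asymmetric binary noise, and the resulting proof of the theorem. We do not know an earlier use of this choice for this purpose. The general technique belongs to the works above.

## Appendix B: Theoretical Analysis

### B.1 Overview of Theoretical Results

1. **Confidence, optimism, and regret.** Theorem B.1 is result R3 of Fan et al. With $\eta_n\equiv0$ it is their R2.
2. **Noise control.** Lemma B.1 bounds the normalized noise by the leverage sum.
3. **Sharper constants.** Corollary B.1 records what the same proof gives beyond the theorem.

### B.2 Formal Results

**Notation and filtration.** Write $\sigma(z)=1/(1+e^{-z})$ and $\|v\|_A^2=v^\top Av$. Let $(\mathcal F_n)_{n\ge0}$ be the proposer's filtration. At attempt $n\ge1$, the finite eligible set $\mathcal E_n$, the contexts $x_{j,n}$, the gains $\Delta U_n(j)$, and the choice $J_n\in\mathcal E_n$ are $\mathcal F_{n-1}$-measurable. Given $\mathcal F_{n-1}$, candidate $j$ would accept with probability $p_n(j)$.

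Put $X_n=x_{J_n,n}$ and $p_n=p_n(J_n)$. The observed response $Y_n\in\{0,1\}$ is $\mathcal F_n$-measurable, and $\mathbb E[Y_n\mid\mathcal F_{n-1}]=p_n$.

**Assumption B.1 (Boundedness).** For all $n$ and $j\in\mathcal E_n$, we have $\|X_n\|_2\le L$ and $0<\Delta U_n(j)\le D$.

**Assumption B.2 (Dynamic misspecification).** There are a fixed $\theta^\star$ with $\|\theta^\star\|_2\le S$ and a predictable sequence $\eta_n\ge0$ such that $|p_n(j)-\sigma(x_{j,n}^\top\theta^\star)|\le\eta_n$ for all $n$ and $j\in\mathcal E_n$.

**Estimator and policy.** Fix $\lambda>0$ and $\delta\in(0,1)$. Let $\widehat\theta_n$ minimize

$$
\mathcal L_n(\theta)=\sum_{m<n}\left[\log(1+e^{X_m^\top\theta})-Y_mX_m^\top\theta\right]+\frac\lambda2\|\theta\|_2^2
$$

over the ball $\|\theta\|_2\le S$. Define

$$
G_n=\lambda I+\sum_{m<n}X_mX_m^\top,\qquad
V_n=\lambda I+\sum_{m<n}\sigma'(X_m^\top\widehat\theta_n)X_mX_m^\top .
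$$

Set $\kappa=\sigma'(LS)$, so that $\kappa\le\sigma'\le\frac14$ on $[-LS,LS]$. Set $\gamma_n=d\log\left(1+\frac{nL^2}{\lambda d}\right)$. The confidence radius is

$$
\beta_n=\frac1\kappa\left[\sqrt\lambda S+\sqrt{\sum_{m<n}\eta_m^2}+\frac12\sqrt{\log\frac{\det G_n}{\lambda^d}+2\log\frac1\delta}\right],
$$

and $\bar\beta_n$ is the same expression with $\gamma_{n-1}$ in place of $\log(\det G_n/\lambda^d)$. The policy selects

$$
J_n\in\arg\max_{j\in\mathcal E_n}\Delta U_n(j)\,u_n(x_{j,n}),\qquad
u_n(x)=\sigma\left(x^\top\widehat\theta_n+\beta_n\|x\|_{V_n^{-1}}\right).
$$

Its regret is

$$
\mathcal R_N=\sum_{n\le N}\left[\max_{j\in\mathcal E_n}\Delta U_n(j)p_n(j)-\Delta U_n(J_n)p_n\right].
$$

**Theorem B.1 (Local regret under dynamic misspecification).** *Under Assumptions B.1 and B.2, with probability at least $1-\delta$, the following hold for all $n,N\ge1$ and $x\in\mathbb R^d$:*

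$$
\|\widehat\theta_n-\theta^\star\|_{G_n}\le\beta_n\le\bar\beta_n, \tag{1}
$$

$$
\sigma(x^\top\theta^\star)\le u_n(x), \tag{2}
$$

$$
\mathcal R_N\le\frac{D\bar\beta_N}{2}\sqrt{\frac{N\gamma_N}{\kappa}\left(1+\frac{L^2}{\lambda}\right)}+2D\sum_{n\le N}\eta_n. \tag{3}
$$

*On this event, $\mathcal R_N/N\to0$ whenever $\eta_n\le1$ and $\sum_{n\le N}\eta_n=o(N/\log N)$.*

**Noise and leverage.** The proof uses the quantities

$$
\xi_n=Y_n-p_n,\qquad M_n=\sum_{m<n}\xi_mX_m,\qquad h_n=\|X_n\|^2_{G_{n+1}^{-1}},\qquad H_n=\sum_{m<n}h_m .
$$

**Lemma B.1 (Midpoint bound).** *With probability at least $1-\delta$, for all $n\ge1$,*

$$
\|M_n\|^2_{G_n^{-1}}\le\frac14\left(H_n+2\log\frac1\delta\right). \tag{4}
$$

**Corollary B.1 (Sharper constants).** *In (3), the product $\kappa^{-1}(1+L^2/\lambda)$ can be replaced by*

$$
c=\max\{\kappa^{-1},\,1+L^2/\lambda\}.
$$

*The theorem and this improvement also hold if $\beta_n$ is replaced throughout, including in the policy, by*

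$$
\rho_n=\frac1\kappa\left[\sqrt{\lambda S^2+\sum_{m<n}\eta_m^2}+\frac12\sqrt{H_n+2\log\frac1\delta}\right]\le\beta_n .
$$

### B.3 Proofs

**Two scalar facts.** Both are classical, and we include their proofs.

*Hoeffding's lemma (1963).* If $Y$ is Bernoulli with mean $p$, then $\mathbb Ee^{t(Y-p)}\le e^{t^2/8}$ for all real $t$. Indeed, the logarithm of the left side and its derivative vanish at $t=0$. Its second derivative is $q(1-q)\le\frac14$, where $q=pe^t/(1-p+pe^t)$.

*Ville's inequality (1939).* A nonnegative supermartingale $(W_n)$ with $W_0=1$ stays below $1/\delta$ forever with probability at least $1-\delta$. Indeed, if $\tau$ is the first time that $W_n\ge1/\delta$, then $\mathbb P(\tau\le n)\le\delta\,\mathbb EW_{\tau\wedge n}\le\delta$ for every $n$.

**The leverage sum.** Since $G_n=G_{n+1}-X_nX_n^\top$,

$$
\det G_n=(1-h_n)\det G_{n+1}\le e^{-h_n}\det G_{n+1}.
$$

Telescoping, and then applying the arithmetic–geometric mean inequality to the eigenvalues of $G_n$, gives

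$$
H_n\le\log\frac{\det G_n}{\lambda^d}\le d\log\frac{\operatorname{tr}G_n}{\lambda d}\le\gamma_{n-1}. \tag{5}
$$

In particular, $\rho_n\le\beta_n\le\bar\beta_n$.

**Proof of Lemma B.1.** Put $Q_n=\|M_n\|^2_{G_n^{-1}}$ and define

$$
w_n=G_{n+1}^{-1}\left(M_n+(\tfrac12-p_n)X_n\right),\qquad z_n=X_n^\top w_n .
$$

Both $w_n$ and $z_n$ are $\mathcal F_{n-1}$-measurable, because $G_{n+1}$ involves only $X_1,\dots,X_n$. By construction,

$$
M_{n+1}-G_{n+1}w_n=(Y_n-\tfrac12)X_n=\pm\tfrac12X_n .
$$

Now expand two squares:

$$
\begin{aligned}
\tfrac14h_n&=\|M_{n+1}-G_{n+1}w_n\|^2_{G_{n+1}^{-1}}=Q_{n+1}-2w_n^\top M_{n+1}+\|w_n\|^2_{G_{n+1}},\\
0&\le\|M_n-G_nw_n\|^2_{G_n^{-1}}=Q_n-2w_n^\top M_n+\|w_n\|^2_{G_n}.
\end{aligned}
$$

Subtracting the second line from the first gives

$$
Q_{n+1}-Q_n\le\tfrac14h_n+2\xi_nz_n-z_n^2. \tag{6}
$$

Let $W_n=\exp\sum_{m\le n}(4\xi_mz_m-2z_m^2)$. Since $Q_1=0$, summing (6) gives

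$$
Q_n\le\tfrac14H_n+\tfrac12\log W_{n-1}.
$$

Hoeffding's lemma, applied conditionally on $\mathcal F_{n-1}$ with $t=4z_n$, shows that $(W_n)$ is a supermartingale with $W_0=1$. Ville's inequality now gives (4). ∎

**Proof of Theorem B.1.** Work on the event of Lemma B.1. The rest of the argument is deterministic.

*Confidence.* Fix $n$. Put $v=\widehat\theta_n-\theta^\star$ and $b_m=p_m-\sigma(X_m^\top\theta^\star)$, so that $|b_m|\le\eta_m$. The gradient of the loss is $\nabla\mathcal L_n(\theta)=\sum_{m<n}(\sigma(X_m^\top\theta)-Y_m)X_m+\lambda\theta$. We have

$$
\begin{aligned}
\kappa\|v\|_{G_n}^2
&\le v^\top\left(\nabla\mathcal L_n(\widehat\theta_n)-\nabla\mathcal L_n(\theta^\star)\right)\\
&\le-v^\top\nabla\mathcal L_n(\theta^\star)
=v^\top M_n+\sum_{m<n}b_mX_m^\top v-\lambda v^\top\theta^\star\\
&\le\left(\|M_n\|_{G_n^{-1}}+\sqrt{\lambda S^2+\sum_{m<n}\eta_m^2}\right)\|v\|_{G_n}.
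\end{aligned}
$$

The first line holds because $\kappa\le1$ and all the logits lie in $[-LS,LS]$, where $\sigma$ has slope at least $\kappa$. The second holds because $\widehat\theta_n$ minimizes $\mathcal L_n$ over a convex set containing $\theta^\star$, so $v^\top\nabla\mathcal L_n(\widehat\theta_n)\le0$. The third is Cauchy–Schwarz, using $\|v\|^2_{G_n}=\sum_{m<n}(X_m^\top v)^2+\lambda\|v\|_2^2$ for the last two terms together. By (4), $\|v\|_{G_n}\le\rho_n$, which proves (1).

*Optimism.* Since $V_n\preceq G_n$, inequality (1) gives $|x^\top v|\le\beta_n\|x\|_{V_n^{-1}}$ for every $x$. The function $\sigma$ is increasing and $\frac14$-Lipschitz, so

$$
0\le u_n(x)-\sigma(x^\top\theta^\star)\le\tfrac12\beta_n\|x\|_{V_n^{-1}}. \tag{7}
$$

This proves (2).

*Regret.* Comparing coefficients gives

$$
G_{n+1}\preceq(\lambda+L^2)I+\sum_{m<n}X_mX_m^\top\preceq cV_n,
$$

and hence $\|X_n\|^2_{V_n^{-1}}\le ch_n$. For every $j\in\mathcal E_n$, Assumption B.2, inequality (7), and the choice of $J_n$ give

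$$
\begin{aligned}
\Delta U_n(j)p_n(j)
&\le\Delta U_n(j)u_n(x_{j,n})+D\eta_n\\
&\le\Delta U_n(J_n)u_n(X_n)+D\eta_n\\
&\le\Delta U_n(J_n)p_n+\tfrac D2\beta_n\sqrt{ch_n}+2D\eta_n .
\end{aligned}
$$

Maximize over $j$ and sum over $n\le N$. We have $\beta_n\le\bar\beta_N$, and by Cauchy–Schwarz and (5), $\sum_{n\le N}\sqrt{h_n}\le\sqrt{NH_{N+1}}\le\sqrt{N\gamma_N}$. Therefore

$$
\mathcal R_N\le\frac{D\bar\beta_N}{2}\sqrt{cN\gamma_N}+2D\sum_{n\le N}\eta_n. \tag{8}
$$

This implies (3), because $c\le\kappa^{-1}(1+L^2/\lambda)$.

*Rates.* With $L,S,D,\lambda,\delta$ fixed, $\gamma_N=\mathcal O(d\log N)$, so (8) is

$$
\mathcal O\left(d\sqrt N\log N+\sqrt{dN\log N\sum_{n\le N}\eta_n^2}+\sum_{n\le N}\eta_n\right).
$$

This is the informal theorem. If $\eta_n\le1$ and $\sum_{n\le N}\eta_n=o(N/\log N)$, then also $\sum_{n\le N}\eta_n^2=o(N/\log N)$. For fixed $d$, each term is then $o(N)$. ∎

**Proof of Corollary B.1.** The first claim is (8). For the second, Lemma B.1 holds under every predictable selection rule. The proof of the theorem used only that the policy's radius is predictable and lies between $\rho_n$ and $\bar\beta_n$. ∎

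## Appendix C: Limitations and Future Directions

### C.1 Limitations

The midpoint argument relies on bounded responses. It does not replace the mixture proof for general sub-Gaussian noise, which this theorem does not need. The result also keeps the scope set by Fan et al.: the radius uses the envelope $\eta_n$, the benchmark is a one-step oracle, and nothing is asserted about market-wide welfare or stability.

### C.2 Future Directions

The constant $\frac14$ in (4) is the largest possible Bernoulli variance. We leave open whether an equally short recursion can use the actual variances $p_n(1-p_n)$, which would help when most proposals are rejected.
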